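# Exact Classifier-Free Guidance Without a Second Forward Pass in Smooth Auto-Regressive Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance (CFG) runs an auto-regressive transformer twice per token. Zhou et al. (2026) asked whether this is necessary. They saved a quarter of the attention cost by reusing conditional attention weights, which changes the output distribution. We show that attention reuse can be made exact.

Consider a softmax transformer of fixed depth, with bounded values and logits, whose token-wise maps have four bounded derivatives. Fix the guidance scale and a positive temperature. Let $B$ bound how far the prompt moves any attention score; the scores themselves may be large. We sample $T$ tokens from exactly the CFG distribution using one stored conditional pass and, in expectation, $e^{O(B)}\,O(T)$ further evaluations of single token-wise maps. A second pass would evaluate $\Theta(T^2)$ scores.

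With black-box access to the scores, our bound has optimal dependence on the guidance scale, the temperature and the attention paid to the prompt. The second pass becomes necessary at $B=\Theta(\log T)$: there are networks, with logarithmic derivative bounds, on which every exact sampler evaluates $2-o(1)$ times as many scores as one pass. As a by-product, a fixed smooth transformer with bounded scores can be sampled exactly in constant expected time per token, with no key–value cache. The constants are exponential in depth, which is unavoidable in this model, so the savings are asymptotic.

## 1 Introduction

Auto-regressive (AR) image generators produce an image as a long sequence of visual tokens (P. Sun et al., 2024). They usually decode with classifier-free guidance (Ho and Salimans, 2022), which runs the transformer with and without the prompt and extrapolates from the two logit vectors. For $T$ tokens, each pass evaluates $\Theta(T^2)$ attention scores.

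Zhou et al. (2026) found that the two passes make similar predictions and asked whether both are needed. Their method, AttnReuse, deletes the text entries of the conditional attention weights, renormalizes, and substitutes the resulting output for the unconditional one. In general this is exact only in the first layer, because deeper queries, keys and values have already absorbed the prompt. Applied to half of the layers, it saves a quarter of the attention cost and slightly lowers benchmark scores. This leaves three questions open.

> 1. *Can a deep transformer be sampled from exactly its CFG distribution at the attention cost of one pass?*
> 2. *What determines the cost of guidance?*
> 3. *When is the second pass unavoidable?*

For the first question, we prove that the answer is yes for smooth networks of fixed depth at positive temperature, provided the prompt moves each attention score by $o(\log T)$ (Theorem 1). Computing the guided logits can still require a quadratic number of additional scores, but our sampler never computes them. It follows the conditional attention weights backwards through a small random tree of positions. From this tree it builds a random probability vector whose mean is exactly the guided distribution.

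For the second question, let $\lambda$ be the guidance scale and $\tau$ the temperature. Let $\epsilon_t\in[0,1]$ measure the attention that position $t$ pays to the prompt, directly or through other tokens. For fixed depth, smoothness and score shift, the extra cost of token $t$ is $O(\Gamma_t+\Gamma_t^2)$, where $\Gamma_t=\lambda\epsilon_t/\tau$. We prove a matching black-box lower bound, valid until the cost reaches that of a second pass.

For the third question, we give black-box lower bounds for each hypothesis (Theorem 3). A score shift of $\log T+O(1)$ can force the full factor of two. Greedy decoding can force quadratic extra cost, and a single ReLU-type kink can force cost $T^{3/2}$.

Together, these results say that for smooth networks of fixed depth at positive temperature, **the worst-case need for a second pass begins when the prompt can move attention scores by order $\log T$**.

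## 2 Related Work

**Cheaper guidance.** Besides AttnReuse, existing methods share attention between the branches of a diffusion transformer (Yuan et al., 2024), stop the unconditional branch early (Mei et al., 2026), or fine-tune a guidance-free model (H. Chen et al., 2024). These do not preserve the guided distribution. Speculative decoding is exact (Leviathan et al., 2023; Z. Sun et al., 2025) and extends to combinations of two models (Fu et al., 2025). It reduces sequential calls, but every output token still passes through both models. To our knowledge, ours is the first exact CFG sampler for deep transformers whose second branch has subquadratic cost.

**Fast attention.** Attention can be approximated by sampling keys (Zandieh et al., 2023; Z. Chen et al., 2024). Alman and Song (2023) give an almost-linear-time approximation when the head dimension is logarithmic and the scores are $o(\log T)$, with conditional hardness at $\Theta(\log T)$. Our threshold concerns only the difference between the scores of the two branches. Our sampler also has zero error and allows any dimension.

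**Bernoulli factories** turn samples with an unknown mean into exact samples governed by a function of that mean (Keane and O'Brien, 1994; Nacu and Peres, 2005). Holtz et al. (2011) relate their cost to smoothness for scalar coins. Łatuszyński et al. (2011) and Jacob and Thiery (2015) connect them to bounded and nonnegative unbiased estimators. Dughmi et al. (2017) sample a softmax of unknown means at a cost polynomial in the number of alternatives.

Our estimator combines the jackknife (Quenouille, 1956) with a randomly truncated telescoping series (McLeish, 2011; Rhee and Glynn, 2015). Such series have been used for functions of means and for nested expectations (Blanchet and Glynn, 2015; Syed and Wang, 2023), with moment bounds. We need almost-sure bounds that are dimension-free and survive composition. Our lower bounds adapt decision-tree arguments of Nisan (1991) and O'Donnell and Servedio (2007).

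## 3 Preliminaries

**Transformers.** Visual tokens occupy positions $1,2,\dots$. The token $x_1$ is a fixed start token, and step $t\le T$ samples $x_{t+1}$. The conditional branch has a prompt at positions $\mathcal P$. The unconditional branch has a null or negative prompt at positions $\tilde{\mathcal P}$, possibly empty. The prompts have fixed length, and their states are computed once.

Let $h_t^0\in\mathbb R^d$ embed the token and position. Layer $\ell\in[L]$ has a nonempty set $\mathcal A_\ell$ of heads. Head $a$ has score maps $\sigma^a_{ts}$ and a value map $\nu^a$. The conditional branch computes

$$
h_t^\ell=h_t^{\ell-1}+\sum_{a\in\mathcal A_\ell}o_t^a,\qquad
o_t^a=\sum_{s\in\mathcal P\cup[t]}\alpha^a_{ts}\,\nu^a(h_s^{\ell-1}),\qquad
\alpha^a_{ts}\propto\exp\sigma^a_{ts}(h_t^{\ell-1},h_s^{\ell-1}).
$$

A masked pair has score $-\infty$, and every row has an unmasked visual key. A feed-forward block is a head that sees only $s=t$. Normalization, projections and rotary embeddings are part of $\sigma$ and $\nu$. The logits are $u(h_t^L)$.

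The unconditional states $\tilde h_t^\ell$ and outputs $\tilde o_t^a$ follow the same recursion, with $\tilde{\mathcal P}$ in place of $\mathcal P$ and $\tilde h_t^0=h_t^0$. For $s\in\tilde{\mathcal P}$ we write $h_s^\ell=\tilde h_s^\ell$.

**Classifier-free guidance** with scale $\lambda\ge0$ and temperature $\tau>0$ draws $x_{t+1}$ from

$$
g_t=\operatorname{sm}\Big(\tau^{-1}\big[(1+\lambda)\,u(h_t^L)-\lambda\,u(\tilde h_t^L)\big]\Big),
$$

where $\operatorname{sm}$ is the softmax. A sampler is *exact* if its output sequence has the resulting law.

**Attention reuse** applies the conditional states to the unconditional key set:

$$
\bar\alpha^a_{ts}\propto\exp\sigma^a_{ts}(h_t^{\ell-1},h_s^{\ell-1})\quad(s\in\tilde{\mathcal P}\cup[t]),\qquad
\bar o_t^a=\sum_s\bar\alpha^a_{ts}\,\nu^a(h_s^{\ell-1}).
$$

For empty $\tilde{\mathcal P}$, this is the AttnReuse output of Zhou et al. (2026). The *reference pass* is the conditional pass together with $\bar\alpha$ and $\bar o$. It needs only $|\tilde{\mathcal P}|$ new scores per row.

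**Cost.** A *probe* evaluates one map $\sigma^a_{ts}$, $\nu^a$ or $u$ at one point, with its first three derivatives in one direction. Automatic differentiation does this at a constant multiple of the cost of the map. Our upper bounds also charge one unit for each vector operation and random draw in the correction procedures. Arithmetic is exact.

## 4 Exact Guidance via Attention Reuse

Fix any norm on $\mathbb R^d$. Products of spaces and logit vectors carry the maximum norm. Write $\|D^jF\|$ for the supremum of $\|D^jF(z)[h]^j\|$ over points $z$ and directions $\|h\|\le1$. We call $F$ *$K$-regular* on a set if it is $C^4$ and $\|D^jF\|\le K$ there for $0\le j\le4$.

**Assumption 1 (Smoothness).** For some $M\ge1$, each layer has at most $M$ heads, and all $\nu^a$ and $u$ are $M$-regular. Every unmasked score map is $C^4$, with $\|D^j\sigma^a_{ts}\|\le M$ for $1\le j\le4$.

**Assumption 2 (Bounded Score Shift).** For every visual prefix, every $a\in\mathcal A_\ell$ and every unmasked $s\in\tilde{\mathcal P}\cup[t]$,

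$$
\big|\sigma^a_{ts}(\tilde h_t^{\ell-1},\tilde h_s^{\ell-1})-\sigma^a_{ts}(h_t^{\ell-1},h_s^{\ell-1})\big|\le B .
$$

Assumption 2 quantifies the premise of attention reuse. It allows sharply peaked attention if both branches peak in similar places.

Both assumptions hold, with constants independent of $T$, for any fixed pre-norm transformer with rotary embeddings, smooth activations such as SwiGLU, and RMSNorm before every block and the readout. Indeed, RMSNorm with its usual positive stabilizer has bounded range and bounded derivatives, and the rotations range over a compact group.

We measure the influence of the prompt by a variant of attention rollout (Abnar and Zuidema, 2020). Let

$$
m_t^a=\max\Big\{\sum_{s\in\mathcal P}\alpha^a_{ts},\ \sum_{s\in\tilde{\mathcal P}}\bar\alpha^a_{ts}\Big\}.
$$

Set $\epsilon_t^0=0$, set $\epsilon_s^\ell=0$ on $\tilde{\mathcal P}$, and define

$$
\epsilon_t^\ell=\frac13\Big(\epsilon_t^{\ell-1}+\frac1{|\mathcal A_\ell|}\sum_{a\in\mathcal A_\ell}\Big[m_t^a+\sum_s\bar\alpha^a_{ts}\epsilon_s^{\ell-1}\Big]\Big),\qquad \epsilon_t=\epsilon_t^L\in[0,1]. \tag{1}
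$$

**Theorem 1 (Exact Attention Reuse).** *Suppose Assumptions 1 and 2 hold with known $M$ and $B$, and let $\lambda\ge0$ and $\tau>0$. There is a sampler that runs and stores one reference pass and has the following properties.*

1. *(Exactness.) Its output has exactly the CFG distribution.*
2. *(Cost.) Given $x_{1:t}$, the expected cost of the correction at step $t$ is at most*
$$
C_\star\,(\Gamma_t+\Gamma_t^2),\qquad \Gamma_t=\frac{\lambda\epsilon_t}{\tau},\qquad C_\star=(2LMe^B)^{cL},
$$
*where $c$ is an absolute constant.*
3. *(Bookkeeping.) Its only other overhead is that of carrying one more scalar coordinate through each head of the reference pass.*

Width and vocabulary size enter $C_\star$ only through $M$. For fixed $L,\lambda,\tau$, the expected total cost of the corrections is as follows.

| Regime | Cost in place of the second pass |
|---|---|
| $M=T^{o(1)}$ and $B\le(\log T)/(2cL)$ | $T^{3/2+o(1)}$ |
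| $M=T^{o(1)}$ and $B=o(\log T)$ | $T^{1+o(1)}$ |
| Fixed $M$ and $B$ | $O(\sum_t\epsilon_t)\le O(T)$ |
| Fixed $M$, bounded scores, each head seeing all keys or only itself | $O(\log^L T)$ |

Storing the reference pass takes $O(T^2)$ scalars per head, but this can be reduced. Old attention rows are used only to draw independent keys. One may keep $J$ pre-drawn keys per row and recompute the row when they run out. This multiplies the total bound by $O(1+T/J)$. In the second regime, $J=T^\delta$ gives subquadratic cost for any fixed $\delta>0$.

> **Finding 1:** Under Assumptions 1 and 2, the error of attention reuse can be removed exactly, at a cost per token that depends on the sequence length only through $M$ and $B$.

If the scores themselves are bounded, the first pass can be removed too.

**Theorem 2 (Exact Sampling Without a Cache).** *Suppose Assumption 1 holds, every unmasked score map is bounded in absolute value by $B$, and the unmasked keys of each row are consecutive. Let $M$ and $B$ be known. For every $\lambda\ge0$ and $\tau>0$, there is an exact sampler with expected total cost at most $C_\star(1+(1+\lambda)^2/\tau^2)$ per token. Between steps it stores only the tokens and the prompt states.*

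Theorem 2 includes unguided sampling. Its cost is exponential in the size of the scores, whereas the cost in Theorem 1 is exponential only in their shift. For selective attention, with scores of order $\log T$ or more, the reused weights are therefore what makes our method subquadratic.

### 4.1 Proof Sketch

To sample from $g_t$, it suffices to sample from a random probability vector with mean $g_t$. Let $\Delta_s$ be the score shift at key $s$. Then

$$
\tilde o_t^a=\frac{\mathbb E_{s\sim\bar\alpha^a_t}\big[e^{\Delta_s}\,\nu^a(\tilde h_s^{\ell-1})\big]}{\mathbb E_{s\sim\bar\alpha^a_t}\big[e^{\Delta_s}\big]}. \tag{2}
$$

AttnReuse replaces $\Delta_s$ by $0$ and $\tilde h_s$ by $h_s$. We draw a few keys from $\bar\alpha_t^a$ and estimate their unconditional states recursively.

The obstacle is that every nonlinearity biases a plug-in estimate, and the usual debiasing schemes can produce negative probabilities. Lemma 1 resolves this. It takes a random number $N$ of samples and applies a jackknife correction at their mean. Successive jackknife means differ by $O(n^{-3})$, and we find an estimator of this difference that is $O(n^{-3})$ on *every* sample. Choosing $\Pr(N=n)\asymp n^{-3}$ then makes the output bounded and the expected sample size finite.

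Boundedness lets us repeat the construction through all layers. Centering each estimate at the conditional state makes its range proportional to $\epsilon_t$. At the final softmax, the correction to each probability is smaller than that probability, so the estimate is a valid distribution. Appendices A–C contain the proofs.

## 5 When the Second Pass Is Necessary

We now allow arbitrary adaptive samplers that access each score map as a black box. The formal statement and proof are in Appendix D.

**Theorem 3 (Informal Statement).** *Suppose the reference pass is free. The following bounds hold for the worst-case expected number of probes of an exact sampler.*

1. *(Optimal rate.) With two layers, constant $M$ and $B$, and $\Gamma_t\equiv\Gamma$, it needs $\Omega(T\min\{T,\Gamma+\Gamma^2\})$ probes. Greedy decoding, or computing the guided logits, needs $\Omega(T^2)$.*
2. *(Depth.) With $B=1$ and $\lambda\ge\tau$, the cost per token grows exponentially in $L$ until it reaches order $T$.*
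3. *(Smoothness.) If the readout is only Lipschitz, it can need $\Omega(T^{3/2})$ probes.*
4. *(Doubling.) Fix $L\ge2$, the number of heads, $\lambda\ge1$ and $\tau\le1$. With $B=\log T+O(1)$ and $M=O(\log T)$, it can need to evaluate a $1-o(1)$ fraction of all scores again. Without the free pass, it needs $2-o(1)$ probes per score.*

Part 1 matches Theorem 1 until $\Gamma$ reaches $\sqrt T$, after which a second pass is optimal up to a constant. It also separates sampling from computing. On the same networks, with $\Gamma$ fixed, the guided logits cost $\Theta(T^2)$ probes and exact guided samples cost $\Theta(T)$.

> **Finding 2:** Fix the depth $L\ge2$, the number of heads, $\lambda\ge1$ and $0<\tau\le1$, and allow logarithmic derivative bounds. With dense black-box attention, exact CFG needs at most $1+o(1)$ passes' worth of probes when the score shift is a small multiple of $\log T$. It can need $2-o(1)$ once the shift exceeds $\log T$ by a constant.

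## 6 Conclusion

Attention reuse can be corrected to give exactly the guided distribution of a deep smooth transformer. In the black-box model, we determined the optimal dependence of the cost on guidance, temperature and prompt influence, and the order of the score shift at which doubling becomes necessary.

The results have limits. The worst-case constant $C_\star$ is far too large to imply a speed-up for present models, and we report no experiments. The upper bounds do not cover top-$k$ truncation or other discontinuous decoding rules. The lower bounds do not exclude algebraic shortcuts for low-dimensional dot-product scores. Whether trained networks admit much smaller constants remains open.

## Appendix A: Technical Preliminaries for the Proofs

All spaces are finite-dimensional normed spaces. The letter $C$ denotes absolute constants. An *$r$-estimator of $\mu$* is a procedure whose calls return independent, identically distributed vectors with mean $\mu$ and norm at most $r$.

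### A.1 A Bounded Unbiased Estimator

Let $X_1,X_2,\dots$ be the outputs of an $r$-estimator of $\mu$. Let $F$ be $C^4$ near the ball of radius $r$ about the origin. Given $n$ samples with average $\bar X$, put

$$
e_i=X_i-\bar X,\qquad \delta_1=-\frac{e_1}{n-1},\qquad \delta_2=-\frac{e_1+e_2}{n-2}.
$$

Thus $\bar X+\delta_1$ is the average without $X_1$, and $\bar X+\delta_2$ is the average without $X_1$ and $X_2$. Write

$$
R_j(\delta)=F(\bar X+\delta)-\sum_{i=0}^j\frac{D^iF(\bar X)[\delta]^i}{i!}
$$

for the Taylor remainder, and define

$$
J_n=F(\bar X)-(n-1)R_1(\delta_1),
$$

$$
G_n=(n-2)R_3(\delta_2)-2(n-1)R_3(\delta_1)+\frac{n\,D^3F(\bar X)[e_1]^3}{3(n-1)^2(n-2)^2}.
$$

Fix an integer $k\ge6$. Independently of the samples, draw $N\ge k$ with

$$
\pi_n=\Pr(N=n)=\frac{2(k-1)(k-2)}{n(n-1)(n-2)}.
$$

Telescoping gives $\sum_{n\ge k}\pi_n=1$ and $\mathbb EN=2(k-1)$. With $\Pi_n=\Pr(N\le n)$, the estimator is

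$$
Y=J_N+\frac{\Pi_{N-1}}{\pi_N}\,G_N. \tag{3}
$$

It uses $N$ samples and a constant number of probes of $F$.

**Lemma 1.** *We have $\mathbb EY=F(\mu)$. Moreover, on every outcome,*

$$
\|Y-F(\bar X)\|\le\frac{2M_2r^2}{k}+\frac{8M_3r^3+12M_4r^4}{k^2}, \tag{4}
$$

*where $M_j$ bounds $\|D^jF\|$ on the part of the ball within distance $4r/k$ of $\bar X$.*

*Proof.* **Boundedness.** The vector $n\delta_1$ is a difference of two points of the ball, and $n\delta_2$ is a sum of two such differences. Hence $\|\delta_1\|\le2r/n$ and $\|\delta_2\|\le4r/n$. Taylor's theorem gives

$$
\|J_n-F(\bar X)\|\le\frac{2M_2r^2}{n}, \tag{5}
$$

and

$$
\|G_n\|\le\frac{(256+32)M_4r^4}{24n^3}+\frac{n(n-1)}{3(n-2)^2}\cdot\frac{8M_3r^3}{n^3}\le\frac{12M_4r^4+8M_3r^3}{n^3}.
$$

Since $\pi_n\ge k^2/n^3$ for $k\ge6$, inequality (4) follows.

**Mean of $J_n$.** Let $f_n=\mathbb EF(\bar X)$ for $n$ samples, and let $j_n=nf_n-(n-1)f_{n-1}$. The $e_i$ are exchangeable given $\bar X$ and sum to zero. Taking derivatives at $\bar X$ and writing $q_i=\mathbb E\,D^iF[e_1]^i$, we obtain

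$$
q_1=0,\qquad \mathbb E\,D^2F[e_1,e_2]=-\frac{q_2}{n-1},\qquad \mathbb E\,D^3F[e_1,e_1,e_2]=-\frac{q_3}{n-1}.
$$

In particular, $\mathbb EJ_n=f_n-(n-1)(f_{n-1}-f_n)=j_n$.

**Mean of $G_n$.** By definition,

$$
j_n-j_{n-1}=\mathbb E\big[nF(\bar X)-2(n-1)F(\bar X+\delta_1)+(n-2)F(\bar X+\delta_2)\big].
$$

Expand at $\bar X$ to third order. The constant terms cancel, and the linear terms have mean zero. The quadratic terms have mean

$$
-\frac{q_2}{n-1}+\frac1{2(n-2)}\Big(2q_2-\frac{2q_2}{n-1}\Big)=0.
$$

The cubic terms have mean

$$
\frac{q_3}{3(n-1)^2}-\frac1{6(n-2)^2}\Big(2q_3-\frac{6q_3}{n-1}\Big)=\frac{n\,q_3}{3(n-1)^2(n-2)^2}.
$$

The remainders are those in $G_n$. Therefore $\mathbb EG_n=j_n-j_{n-1}$.

**Mean of $Y$.** Since $Y$ is bounded and $\Pi_{k-1}=0$,

$$
\mathbb EY=\sum_{n\ge k}\big[\pi_nj_n+\Pi_{n-1}(j_n-j_{n-1})\big]=\sum_{n\ge k}\big[\Pi_nj_n-\Pi_{n-1}j_{n-1}\big]=\lim_n\Pi_nj_n.
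$$

By (5), $j_n-f_n\to0$. By the law of large numbers, $f_n\to F(\mu)$. ∎

### A.2 Passing an Estimator Through a Smooth Map

**Lemma 2.** *Let $\mathsf X$ be an $r$-estimator of $\mu$, and let $F$ be $K$-regular on the ball of radius $r$ about $z$. There is a $3K\min\{1,r\}$-estimator $\mathsf{Push}(F,z,\mathsf X,r)$ of $F(z+\mu)-F(z)$. It uses $O(1)$ probes of $F$ and, in expectation, at most $16(1+r^2)$ calls to $\mathsf X$.*

*Proof.* Apply (3) to $F(z+\cdot)$ with $k=\lceil8(1+r^2)\rceil$, and return $Y-F(z)$. We have

$$
\|F(z+\bar X)-F(z)\|\le K\min\{2,r\}\le2K\min\{1,r\}.
$$

The right side of (4) is at most $K\min\{1,r\}(1/4+20/64)$, using $k\ge8$ when $r\le1$ and $k\ge8r^2$ otherwise. Finally, $\mathbb EN=2(k-1)\le16(1+r^2)$. ∎

### A.3 Sampling a Softmax of Unknown Logits

**Lemma 3.** *Given a vector $v$ and an $r$-estimator of $\mu$ in the maximum norm, one can sample exactly from $\operatorname{sm}(v+\mu)$ with at most $C(r+r^2)$ calls in expectation, for any number of tokens.*

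*Proof.* Let $F(z)=\operatorname{sm}(v+z)$. Along a direction $h$, the derivative of $F_x$ is $F_x\,(h_x-\sum_yF_yh_y)$. By repeated differentiation, each higher derivative is $F_x$ times a universal polynomial in $h_x$ and the moments of $h$ under $F$. Hence, for $\|h\|_\infty\le1$ and $j\le4$,

$$
|D^jF_x(z)[h]^j|\le C F_x(z).
$$

Also $F_x(z')\le e^{2\|z'-z\|_\infty}F_x(z)$.

Form $Y$ with $k=\lceil C_1(1+r^2)\rceil$, where $C_1\ge6$. Then $4r/k\le1$, so (4) applies to each coordinate with $M_j\le e^2CF_x(\bar X)$. For a large enough absolute constant $C_1$,

$$
|Y_x-F_x(\bar X)|\le\min\{1,r\}\,F_x(\bar X).
$$

Thus $Y\ge0$. Formula (3) is linear in $F$ and preserves constants, so $\sum_xY_x=1$.

Put $\theta=\min\{1,3r\}$. If $r<1/3$, then

$$
Y_x\ge(1-r)e^{-2r}F_x(0)\ge(1-\theta)F_x(0).
$$

If $r\ge1/3$, then $Y_x\ge(1-\theta)F_x(0)$ holds because $\theta=1$.

With probability $1-\theta$, sample from $F(0)$ and make no call. Otherwise compute $Y$ and sample from the probability vector $(Y-(1-\theta)F(0))/\theta$. The token has law $\mathbb EY=F(\mu)$. The expected number of calls is $2\theta(k-1)\le C(r+r^2)$. ∎

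## Appendix B: Proof of Theorem 1

**Proof Roadmap.** Step 1 writes (2) in terms of regular maps. Step 2 defines the recursive estimator. Step 3 proves that it is unbiased and bounded. Step 4 relates its range to $\epsilon_t$, and Step 5 bounds its cost. Step 6 samples the token.

### B.1 Step 1: Attention as a Composition of Regular Maps

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Define

$$
w(y)=e^y\chi(y-B),\qquad \iota(Z)=Z^{-1}\chi(2-2e^BZ),
$$

with $\iota(0)=0$. Then $w(y)=e^y$ for $y\le B$, and $\iota(Z)=1/Z$ for $Z\ge e^{-B}$. The map $w$ is $Ce^B$-regular, and $\iota$ is $Ce^{5B}$-regular.

Fix $a\in\mathcal A_\ell$ and $t$, and omit the superscript $\ell-1$ on states. For each unmasked $s\in\tilde{\mathcal P}\cup[t]$, let

$$
\psi_s(h,h')=w\big(\sigma^a_{ts}(h,h')-\sigma^a_{ts}(h_t,h_s)\big)\cdot\big(\nu^a(h'),1\big),\qquad \Phi(U,Z)=\iota(Z)\,U.
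$$

By the chain and product rules along lines, $\psi_s$ is $K_1$-regular everywhere, with $K_1=Ce^BM^5\ge M$. The map $\Phi$ is $K_2$-regular on the ball of radius $7K_1$ about the origin, with $K_2=CK_1e^{5B}\ge1$.

Since $w(0)=1$,

$$
\sum_s\bar\alpha^a_{ts}\,\psi_s(h_t,h_s)=(\bar o_t^a,1). \tag{6}
$$

At the unconditional states, Assumption 2 makes both cutoffs inactive. The unconditional weights are proportional to $\bar\alpha^a_{ts}e^{\Delta_s}$, so

$$
\Phi\Big(\sum_s\bar\alpha^a_{ts}\,\psi_s(\tilde h_t,\tilde h_s)\Big)=\tilde o_t^a. \tag{7}
$$

Finally, $\alpha_t^a$ and $\bar\alpha_t^a$ are proportional on the visual positions. Their total variation distance is therefore $m_t^a$, which gives

$$
\|\bar o_t^a-o_t^a\|\le2Mm_t^a. \tag{8}
$$

### B.2 Step 2: The Recursive Estimator

Set $r_t^0=0$, and set $r_s^\ell=0$ on $\tilde{\mathcal P}$. Write $\rho_s^\ell=\min\{1,r_s^\ell\}$. During the reference pass, compute

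$$
b_t^a=\rho_t^{\ell-1}+\sum_s\bar\alpha^a_{ts}\rho_s^{\ell-1}\le2,\qquad
r_t^\ell=r_t^{\ell-1}+\sum_{a\in\mathcal A_\ell}\big(2Mm_t^a+9K_1K_2b_t^a\big). \tag{9}
$$

The sum in $b_t^a$ is the additional scalar coordinate in Part 3 of the theorem. The following two procedures use fresh randomness on every call.

**Procedure $\mathsf{Key}(a,t)$**, for $a\in\mathcal A_\ell$. All states and radii here belong to layer $\ell-1$.

1. If $b_t^a=0$, return $0$.
2. Draw $s$ with probability $\bar\alpha^a_{ts}(\rho_t+\rho_s)/b_t^a$.
3. Let $\mathsf X$ be the procedure that returns $(\mathsf{State}(\ell-1,t),\mathsf{State}(\ell-1,s))$.
4. Return
$$
\frac{b_t^a}{\rho_t+\rho_s}\,\mathsf{Push}\big(\psi_s,(h_t,h_s),\mathsf X,\max\{r_t,r_s\}\big).
$$

**Procedure $\mathsf{State}(\ell,t)$.**

1. If $\ell=0$ or $t\in\tilde{\mathcal P}$, return $0$.
2. Return
$$
\mathsf{State}(\ell-1,t)+\sum_{a\in\mathcal A_\ell}\Big[\bar o_t^a-o_t^a+\mathsf{Push}\big(\Phi,(\bar o_t^a,1),\mathsf{Key}(a,t),3K_1b_t^a\big)\Big].
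$$

The key in line 2 can be drawn by binary search in the running sums of $\bar\alpha^a_{ts}$ and $\bar\alpha^a_{ts}\rho_s$. The reference pass produces these sums.

### B.3 Step 3: Unbiasedness and Boundedness

**Proposition 4.** *$\mathsf{State}(\ell,t)$ is an $r_t^\ell$-estimator of $\tilde h_t^\ell-h_t^\ell$.*

*Proof.* The claim is immediate for $\ell=0$ and on $\tilde{\mathcal P}$. Assume it for layer $\ell-1$.

Given $s$, Lemma 2 shows that the call to $\mathsf{Push}$ inside $\mathsf{Key}$ has mean $\psi_s(\tilde h_t,\tilde h_s)-\psi_s(h_t,h_s)$. Its norm is at most $3K_1(\rho_t+\rho_s)$.

Keys with $\rho_t+\rho_s=0$ are never drawn. For them, the induction hypothesis gives $\tilde h_t=h_t$ and $\tilde h_s=h_s$, so their contribution is zero. By (6), $\mathsf{Key}(a,t)$ is therefore a $3K_1b_t^a$-estimator of

$$
\sum_s\bar\alpha^a_{ts}\,\psi_s(\tilde h_t,\tilde h_s)-(\bar o_t^a,1).
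$$

The ball of radius $3K_1b_t^a$ about $(\bar o_t^a,1)$ lies in the ball of radius $7K_1$ about the origin. By Lemma 2 and (7), the call to $\mathsf{Push}$ inside $\mathsf{State}$ has mean $\tilde o_t^a-\bar o_t^a$ and norm at most $9K_1K_2b_t^a$.

Each bracket in $\mathsf{State}$ thus has mean $\tilde o_t^a-o_t^a$. Summing gives the required mean, and (8) and (9) give the required norm. ∎

### B.4 Step 4: Range of the Estimator

Let $K_3=20MK_1K_2$. Since $m_t^a\le1$, $b_t^a\le2$ and $|\mathcal A_\ell|\le M$, equation (9) gives $r_t^\ell\le LK_3$. Since $\rho\le r$, it also gives

$$
r_t^\ell\le K_3\Big(r_t^{\ell-1}+\frac1{|\mathcal A_\ell|}\sum_{a\in\mathcal A_\ell}\Big[m_t^a+\sum_s\bar\alpha^a_{ts}r_s^{\ell-1}\Big]\Big).
$$

Comparing with (1) and using induction, we obtain

$$
r_t^\ell\le\min\{LK_3,\ (3K_3)^\ell\epsilon_t^\ell\}. \tag{10}
$$

### B.5 Step 5: Expected Cost

Let $W_\ell\ge1$ bound the expected cost of $\mathsf{State}(\ell,t)$ over all positions, with $W_0=1$. In each call to $\mathsf{Push}$, the number $N$ is independent of the calls that it triggers. Expected costs therefore multiply.

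By Lemma 2 and the first bound in (10), a call to $\mathsf{Key}$ costs at most $CL^2K_3^2W_{\ell-1}$ in expectation. Each head makes at most $16(1+36K_1^2)$ such calls in expectation. We may thus take

$$
W_\ell=CMK_1^2L^2K_3^2\,W_{\ell-1}.
$$

Hence $W_L\le(2LMe^B)^{CL}$. In particular, the procedures terminate almost surely.

### B.6 Step 6: Completing the Proof

Consider the procedure

$$
-\frac\lambda\tau\,\mathsf{Push}\big(u,h_t^L,\mathsf{State}(L,t),r_t^L\big).
$$

By Lemma 2 and Proposition 4, it is an $r$-estimator of $\mu=(\lambda/\tau)(u(h_t^L)-u(\tilde h_t^L))$, where

$$
r=\frac{3M\lambda r_t^L}{\tau}\le3M(3K_3)^L\,\Gamma_t.
$$

Each call has expected cost at most $CL^2K_3^2W_L$.

Apply Lemma 3 with $v=u(h_t^L)/\tau$. Given the prefix, the sampled token has law $\operatorname{sm}(v+\mu)=g_t$, which proves exactness. The expected cost is at most

$$
C(r+r^2)L^2K_3^2W_L\le C_\star(\Gamma_t+\Gamma_t^2). \qquad∎
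$$

The first three rows of the table in Section 4 follow by summing over $t$. In the last row, every head that sees all keys has $m_t^a=O(1/t)$ and $\bar\alpha^a_{ts}=O(1/t)$. Induction in (1) gives $\epsilon_t^\ell=O((1+\log t)^{\ell-1}/t)$, so $\sum_t\epsilon_t=O(\log^LT)$.

## Appendix C: Proof of Theorem 2

We treat one branch. By induction, we construct an $\ell K_3$-estimator of $h_t^\ell-h_t^0$ for each visual position, starting with zero at $\ell=0$. Visual states are centered at their embeddings. Prompt states are known, so we center them at their exact values and use the zero estimator.

For a head $a$, redefine

$$
\psi_s(h,h')=w\big(\sigma^a_{ts}(h,h')\big)\cdot\big(\nu^a(h'),1\big).
$$

This map is again $K_1$-regular. Draw $s$ uniformly from the unmasked keys. Pass the estimators of layer $\ell-1$ at $t$ and $s$ through $\psi_s$ by Lemma 2, and add back the value of $\psi_s$ at the center.

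The result is a $4K_1$-estimator of a pair $(U,Z)$. Because the scores are bounded by $B$, this pair satisfies $Z\ge e^{-B}$ and $U/Z=o_t^a$. Passing it through $\Phi$, centered at the origin, gives a $3K_2$-estimator of $o_t^a$. Adding these over heads to the estimator of layer $\ell-1$ completes the induction, since $3MK_2\le K_3$. The cost recursion is that of Step 5.

One more application of Lemma 2, with $u(h_t^0)$ added back, gives a $4M$-estimator of the logits. Combining the two branches gives a $4M(1+2\lambda)/\tau$-estimator of the guided logits divided by $\tau$. Lemma 3 with $v=0$ then samples $g_t$ at the stated cost. The procedures read only tokens and prompt states. ∎

## Appendix D: Proof of Theorem 3

A sampler knows the whole network except the score maps, which it may probe adaptively. It must be exact for every network with the stated parameters. Unless we say otherwise, it receives the reference pass on any prefix at no charge.

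**Theorem 3 (Formal Statement).** *There are absolute constants $c_0>0$ and $M_0\ge1$ such that, for $T\ge2$, the worst-case expected number of probes obeys the following bounds.*

1. *Let $L=2$, $M=M_0$, $B=1$, $\lambda,\tau>0$ and $\epsilon_t\equiv\epsilon\in(0,1/9]$. With $\Gamma=\lambda\epsilon/\tau$, it is at least $c_0T\min\{T,\Gamma+\Gamma^2\}$. For greedy decoding, or exact computation of the guided logits, it is at least $c_0T^2$.*
2. *Let $L\ge2$, $M\ge M_0$, $B=1$ and $\lambda\ge\tau>0$. It is at least $c_0T\min\{T,(1+M/M_0)^{2L-4}\}$.*
3. *In Part 1, allow a bounded Lipschitz readout, and fix $\lambda,\tau,\epsilon$. It is $\Omega(T^{3/2})$ as $T\to\infty$.*
4. *Let $L\ge2$, let layers $2,\dots,L$ have $H$ heads each, and put $A=(L-1)H$. Suppose $e^B\ge24A$, $M\ge\max\{H,M_0B\}$, $\lambda\ge1$ and $0<\tau\le1$. It is at least*
$$
(1-3e^{-B/5})\sum_{t=2}^T\min\{A(t-1),\,e^B/48\}.
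$$
*Without the free pass, it is at least twice this. One pass of the hard network evaluates $AT(T+1)/2+2T$ scores.*

Taking $e^B=48AT$ in Part 4 gives the factors $1-o(1)$ and $2-o(1)$ of Section 5.

### D.1 Step 1: A Common First Layer

Fix a smooth, odd, nondecreasing function $\varphi$ with $\varphi(y)=y$ on $[-1,1]$ that is constant outside $[-2,2]$. Fix a smooth bump $\zeta:\mathbb R\to[0,1]$ supported in $(-1/4,1/4)$ with $\zeta(0)=1$. Choose $M_0\ge1$ so that $\varphi$, $\varphi-1/2$ and $\zeta$ are $M_0$-regular.

A state is $(p,f,y)\in\mathbb R^3$, with the maximum norm. The prompt is one token embedded as $(0,1,0)$, and $\tilde{\mathcal P}$ is empty. Visual position $s$ is embedded as $(p_s,0,0)$, whatever its token.

The first layer has one head with value $(0,\varphi(f),0)$. Its constant scores put weight $m\in(0,1/2]$ on the prompt and $1-m$ on the position itself. Afterwards, $f=m$ in the conditional branch and $f=0$ in the unconditional branch. All later heads mask the prompt and write only to $y$.

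### D.2 Step 2: Optimal Rate, Depth and Smoothness

Let $p_s=(-1)^s$. The second layer has one head with value $(0,0,\varphi(p))$. Position $1$ attends to itself. Position $t\ge2$ attends to $s\le2n$, where $n=\lfloor t/2\rfloor$, with scores

$$
\sigma_{ts}(h,h')=-p_s\,\xi_{t,\lceil s/2\rceil}\,\varphi(m-f).
$$

Here $f$ is the second coordinate of $h$, and the $\xi_{t,i}$ are independent uniform signs. The tokens are $\pm1$, with logits $\pm\varphi(y)$.

The score shift is $m\le1$, and (1) gives $\epsilon_t=2m/9$. We take $m=9\epsilon/2$. The conditional scores vanish, so the reference pass reveals no sign.

Fix $t\ge2$ and let $S=\sum_{i\le n}\xi_{t,i}$. The two branches have $y=0$ and $\tilde y=-\tanh(m)S/n$. Hence $x=x_{t+1}$ satisfies

$$
\mathbb E[x\mid\xi]=\tanh(\gamma S/n),\qquad \gamma=\frac{\lambda\tanh m}{\tau}\ge\Gamma.
$$

Each probe reveals at most one sign. Let $Q$ be the number of signs in row $t$ that are probed during the whole run, and let $S'$ be their sum. Given the sampler's randomness and all probed signs, the other signs remain independent and uniform. Therefore

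$$
\mathbb E[xS]=\mathbb E[xS'],\qquad \mathbb E S'^2=\mathbb EQ,\qquad \mathbb E[x(S^2-n)]=\mathbb E[x(S'^2-Q)]. \tag{11}
$$

**Part 1.** Put $\kappa=\mathbb E[xS]$. Since $|S'|\le Q$, equation (11) and Cauchy–Schwarz give

$$
\mathbb EQ\ge\max\{\kappa,\kappa^2\}.
$$

The Paley–Zygmund inequality gives $\Pr(|S|\ge\sqrt n/2)\ge3/16$. Also $\tanh z\ge\frac12\min\{1,z\}$ for $z\ge0$. Thus

$$
\kappa\ge\frac3{128}\min\{\gamma,\sqrt n\}.
$$

It follows that $\mathbb EQ$ is at least a constant times $\min\{n,\Gamma+\Gamma^2\}$. Summing over $t$ proves the bound on average over the signs, and hence for some network.

Greedy decoding has $\kappa=\mathbb E|S|\ge3\sqrt n/32$, which gives $c_0T^2$. An algorithm that computes the guided logits can decode greedily, so it obeys the same bound.

**Part 2.** Take $m=1/2$ and append $L-2$ feed-forward layers that apply

$$
y\mapsto y+(M/M_0)\varphi(y).
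$$

This map is odd and increasing, and it multiplies $y$ by $1+M/M_0$ while $|y|\le1$. For $t\ge2$, the conditional value stays $0$. Hence $\mathbb E[x\mid\xi]$ has the sign of $S$ and magnitude at least $\frac12\min\{1,\gamma'|S|/n\}$, where

$$
\gamma'=\tanh(1/2)\,(1+M/M_0)^{L-2}.
$$

The argument of Part 1 applies with $\gamma'$ in place of $\gamma$.

**Part 3.** In the two-layer network, use the logits $\mp|\varphi(y)|$. Then $\mathbb E[x\mid\xi]=\tanh(\gamma|S|/n)$. By (11),

$$
2\,\mathbb EQ\ge\mathbb E\big[\tanh(\gamma|S|/n)(S^2-n)\big].
$$

Divide the right side by $\sqrt n$. By the central limit theorem and the bound $\mathbb ES^4\le3n^2$, it converges to

$$
\gamma\,\mathbb E\big[|Z|(Z^2-1)\big]=\gamma\sqrt{2/\pi},
$$

where $Z$ is standard normal. Summing over $t$ gives $\Omega(T^{3/2})$.

### D.3 Step 3: The Factor of Two

Take $m=1/2$, $p_1=0$ and $p_s=1$ for $s\ge2$. Each of the $A$ later heads has value $(0,0,\varphi(p))$. There are three tokens, with logits

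$$
B\cdot\big(0,\ \varphi(y)-\tfrac12,\ -\varphi(y)\big).
$$

The guided logits have the same form, with $\varphi(y)$ replaced by $y^\lambda=(1+\lambda)\varphi(y)-\lambda\varphi(\tilde y)$.

**The base network.** In row $t$, key $1$ has constant score $0$, and each key $2,\dots,t$ has constant score $-\log(4A(t-1))$. For $t\ge2$,

$$
y=\tilde y=y^\lambda=\frac{A}{4A+1}\in\Big[\frac15,\frac14\Big].
$$

Since $\tau\le1$, the first token has probability at least $1-2e^{-B/5}$.

**Modified networks.** Choose a head, a row $t\ge2$, and a block of

$$
j_t=\lceil12A(t-1)e^{-B}\rceil
$$

keys among $2,\dots,t$. Add either $B\zeta(f)$ or $B\zeta(f-1/2)$ to their score maps. Both modifications satisfy Assumptions 1 and 2.

The first modification affects only the unconditional branch, and the second affects only the conditional branch. In the affected branch, the block has at least three times the weight of key $1$, so the last coordinate of the state is at least $3/4$. Since $\lambda\ge1$, the first modification gives $y^\lambda\le-1/4$, and the second gives $y^\lambda\ge3/4$. In either case, the first token has probability at most $e^{-B/4}$.

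**Counting probes.** Run the sampler with the same randomness on the base network and on a modified network. Without a free pass, the runs agree until the sampler probes a score in the block at a point in the support of the added bump. By exactness, this must happen on the base network with probability at least $1-3e^{-B/5}$. For the first modification, the conclusion also holds with the free reference pass, which is unchanged.

If $j_t=1$, each head has $t-1$ disjoint blocks in row $t$. Otherwise $j_t\le24A(t-1)e^{-B}$, so each head has at least

$$
\Big\lfloor\frac{e^B}{24A}\Big\rfloor\ge\frac{e^B}{48A}
$$

disjoint blocks. Summing over blocks, heads and rows proves the bound with the free pass.

The two bumps have disjoint supports, so no probe can test for both. Without the free pass, the bound therefore doubles. ∎
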